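\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\NF}{\mathcal{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\LOGPI}{\mathsf{SFCL}_{\mathrm{PI}}}
\newcommand{\own}{\mathrm{own}}

\title{The representation problem for actual powers over finite perfect-information games is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An \emph{actual power} of a coalition is the exact set of outcomes that one of its strategies leaves possible. For two-agent concurrent games, a short list of conditions tells which families of sets arise as actual powers. Van Benthem, Bezhanishvili, and Enqvist left open the corresponding problem for games of perfect information.
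We study this problem for finite perfect-information games with pure strategies and no chance moves. For every fixed set of at least two agents, we prove that it is $\PSPACE$-complete to decide whether a finite neighborhood frame, given by its full table, consists of the actual powers of such a game.
Two consequences follow without any complexity-theoretic assumption. No finite list of conditions that quantify over outcomes and sets of outcomes characterizes these powers. Socially Friendly Coalition Logic over these games, which is decidable, has no axiomatization in finitely many variables under the standard rules.
We also show that the smallest game with prescribed actual powers can be doubly exponential in the number of outcomes, and we prove an upper bound of the same form.
\end{abstract}

\section{Introduction}

\subsection{Alpha powers, actual powers, and representation}

A strategy of a coalition leaves a set of outcomes possible. This set is an \emph{actual power} of the coalition, and each of its supersets is an \emph{alpha power}. A \emph{representation theorem} for a class of games gives intrinsic conditions under which families of sets, one for each coalition, are the powers in some game of the class. Such a theorem identifies the laws of power in those games, and it is the usual route to a completeness theorem for their modal logic.

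For alpha powers in concurrent games, the representation theorem is due to Pauly~\cite{Pau02} and Goranko, Jamroga, and Turrini~\cite{GJT13}. Actual powers were studied under the name \emph{basic powers} by van Benthem, Bezhanishvili, and Enqvist~\cite{BBE17,BBE19}, who characterized them for two individual agents in extensive games with imperfect information. Chen, Ju, and {\AA}gotnes~\cite{CJA26a} proved representation theorems for all coalitions of two agents over eight classes of general concurrent game frames. Their sequel~\cite{CJA26b} treats the four classes in which independence of agents is not assumed. Ciardelli~\cite{Cia26} characterized the actual powers of any finite number of individual agents in concurrent games.

\subsection{Alpha powers versus actual powers under perfect information}

Appendix~B of~\cite{CJA26a} turns a concurrent game into a turn-based game with the same actual powers. The translation hides the first move from the second mover. In general, this hiding cannot be avoided.

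\begin{example}[Actual powers that need hidden moves]
\label{ex:gate}
Two operators $a$ and $b$ control a gate. It can stay shut ($x$), open to the left ($y$), or open to the right ($z$). The operators simultaneously name one of these outcomes. If they agree, that outcome results; otherwise the gate stays shut. Each operator has the actual powers
\[
\{x\},\qquad \{x,y\},\qquad \{x,z\}.
\]
Letting $b$ observe the choice of $a$ changes no alpha power. However, no perfect-information game has the displayed actual powers. Take a play ending in $y$ and a play ending in $z$. They part at a node that belongs to one operator. The other operator has a strategy compatible with both plays, and hence an actual power containing both $y$ and $z$.
\end{example}

For alpha powers, perfect information adds a single law, \emph{determinacy}: if a coalition cannot force a set, the remaining agents can force its complement (see~\cite{Ben14} and Section~\ref{sec:prelim}). Example~\ref{ex:gate} satisfies this law, so actual powers obey further laws. At the end of Section~3 of~\cite{BBE17}, van Benthem, Bezhanishvili, and Enqvist note that further conditions are easy to find, and they leave open the problem of finding a complete set. We know of no later solution.

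A related classical result, due to Gurvich~\cite{Gur82} and Abdou~\cite{Abd98}, characterizes the normal forms of perfect-information games by tightness and rectangularity. It concerns games whose terminal nodes carry distinct outcomes, and it starts from the whole normal form. In our problem outcomes may be repeated, and only the powers are given.

\subsection{Our work}

Throughout, games are finite, strategies are pure, and there are no chance moves. For every fixed set of at least two agents, we prove the following.

\begin{enumerate}
\item It is $\PSPACE$-complete to decide whether a finite frame consists of the actual powers of a perfect-information game (Theorems~\ref{thm:upper} and~\ref{thm:hard}). The input is the full table, with one bit for each coalition and each set of outcomes. For two agents, hardness holds even for frames that are determined and come from concurrent games.

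\item With $n$ outcomes, the smallest game with given actual powers has $2^{2^{\Theta(n)}}$ leaves in the worst case (Theorem~\ref{thm:size}).

\item No finite list of conditions quantifying over outcomes and sets of outcomes characterizes these frames (Theorem~\ref{thm:mso}). The conditions in~\cite{Pau02,GJT13,BBE17,CJA26a,Cia26} can all be written in this form. So the problem of~\cite{BBE17} has no solution of the familiar kind.

\item Socially Friendly Coalition Logic~\cite{GE18} over perfect-information games is decidable. It cannot be axiomatized in finitely many variables using modus ponens, uniform substitution, and replacement of equivalents (Theorem~\ref{thm:logic}).
\end{enumerate}

The main work is the lower bound. Since the input is a full table, a formula of length $m$ has to be encoded with only $O(\log m)$ outcomes. This is also what makes the third and fourth results unconditional. A condition of the familiar kind can be checked on the table in logarithmic space, and logarithmic space is provably weaker than $\PSPACE$.

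The sections are arranged as follows.

\begin{itemize}
\item Section~\ref{sec:prelim} defines games, frames, and the representation problem.
\item Section~\ref{sec:upper} proves the upper bounds, for any number of agents.
\item Section~\ref{sec:bans} develops a way of imposing constraints on two-agent games through their actual powers.
\item Section~\ref{sec:lower} proves the lower bounds.
\item Section~\ref{sec:laws} derives the results on definability and axiomatizability.
\item Section~\ref{sec:conclusion} closes with some remaining questions.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We first describe games as terms and compute their powers recursively. We then state the representation problem and compare it with its alpha counterpart.

\subsection{Perfect-information games and their actual powers}

Let $\AG$ be a finite nonempty set of agents. Its subsets are \textbf{coalitions}. We write $a$ for $\{a\}$.

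\begin{definition}[Games]
The \textbf{games} over a set $W$ of outcomes are generated by
\[
G ::= w \mid G\oplus_i G \qquad (w\in W,\ i\in\AG).
\]
In $G\oplus_i H$, agent $i$ chooses whether play continues in $G$ or in $H$. A \textbf{subgame} is a subterm, possibly the whole term.

A \textbf{strategy} of a coalition $C$ selects a child at every node belonging to a member of $C$. The outcomes at the leaves compatible with the strategy form an \textbf{actual power} of $C$. We write $N_C(G)$ for the set of actual powers of $C$ in $G$.
\end{definition}

For families of sets, put $\mathcal A\sqcup\mathcal B=\{X\cup Y\mid X\in\mathcal A,\ Y\in\mathcal B\}$. Then $N_C(w)=\{\{w\}\}$, and
\begin{equation}
\label{eq:rec}
N_C(G\oplus_i H)=
\begin{cases}
N_C(G)\cup N_C(H) & \text{if } i\in C,\\
N_C(G)\sqcup N_C(H) & \text{if } i\notin C.
\end{cases}
\end{equation}
Both operations are associative and commutative, and $\sqcup$ distributes over $\cup$. So binary branching is no restriction. A choice among several options can be bracketed in any way, without changing the powers or the number of leaves.

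\subsection{Frames and the representation problem}

\begin{definition}[Frames and representation]
A \textbf{frame} is a tuple $\NF=(W,\{N_C\mid C\subseteq\AG\})$, where $W$ is finite and nonempty and $N_C\subseteq\Pow(W)$. It \textbf{represents} a game $G$ over $W$ if $N_C=N_C(G)$ for every $C$. A \textbf{PI-frame} is a frame that represents some game.

The \textbf{table} of $\NF$ consists of the $2^{|\AG|+|W|}$ bits that record whether $X\in N_C$. The \textbf{representation problem} asks, given a table, whether the frame is a PI-frame.
\end{definition}

Our frames are the local structures, at a single state, of finite actual neighborhood frames in the sense of~\cite{CJA26a}. Representation imposes no constraints between states, so nothing is lost by working locally.

By a \textbf{concurrent game} we mean a standard one: the agents simultaneously choose from nonempty action sets, and each profile determines one outcome. We will use the following known result.

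\begin{fact}[{\cite[Theorem~4]{BBE17}, \cite[Section~4 and Appendix~B]{CJA26a}}]
\label{fact:concurrent}
Let $\AG=\{a,b\}$. A frame consists of the actual powers of a concurrent game if and only if the following hold: $N_a$ and $N_b$ are nonempty and have the same union $O$; every member of $N_a$ meets every member of $N_b$; $N_\emptyset=\{O\}$; and $N_\AG=\{\{w\}\mid w\in O\}$.
\end{fact}

For two agents, $N_\emptyset$ and $N_\AG$ are thus fixed by $N_a$, and our problem is the one posed in~\cite{BBE17}. A two-agent frame is \textbf{determined} if, for every $Z\subseteq W$, some member of $N_a$ is included in $Z$ or some member of $N_b$ is disjoint from $Z$.

\paragraph{Remarks on alpha powers.}
The alpha version of the problem is easy. Let $E_C$, for $C\subseteq\AG$, be families of subsets of a finite set $W$. They are the alpha powers of a perfect-information game if and only if they are the alpha powers of a concurrent game and, for all $C$ and $X$, either $X\in E_C$ or $W\setminus X\in E_{\AG\setminus C}$.

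Necessity follows from the normal form and backward induction. For sufficiency, keep finitely many actions of the concurrent game, enough to witness all its alpha powers, and let the agents choose openly one after another. No alpha power is lost. None is gained, because if $X\notin E_C$, then the other agents can still force $W\setminus X$. We claim no novelty for this observation; for two agents, see~\cite{Ben14} and~\cite[Theorem~2]{BBE17}.

\section{Upper bounds for arbitrary finite agent sets}
\label{sec:upper}

\begin{theorem}[Bounded height theorem]
\label{thm:upper}
Every PI-frame represents a game of height at most $3\cdot 2^{|\AG|+|W|}$. The representation problem is in $\PSPACE$, even when $\AG$ is part of the input.
\end{theorem}

\begin{proof}
Let $G$ be a game with the fewest nodes among those represented by the frame. Let $G=G_0,G_1,\dots,G_h$ be the subgames along a branch. At step $j$, let $i_j$ be the agent who moves and $H_j$ the alternative to $G_{j+1}$.

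Fix a coalition $C$. Put $\mathcal A_0=\emptyset$, $\mathcal B_0=\{\emptyset\}$, and
\[
(\mathcal A_{j+1},\mathcal B_{j+1})=
\begin{cases}
\bigl(\mathcal A_j\cup(\mathcal B_j\sqcup N_C(H_j)),\ \mathcal B_j\bigr) & \text{if } i_j\in C,\\
\bigl(\mathcal A_j,\ \mathcal B_j\sqcup N_C(H_j)\bigr) & \text{if } i_j\notin C.
\end{cases}
\]
By~\eqref{eq:rec} and induction on $j$, replacing $G_j$ by any game $G'$ gives a game in which the actual powers of $C$ are
\begin{equation}
\label{eq:context}
\mathcal A_j\cup(\mathcal B_j\sqcup N_C(G')).
\end{equation}

The family $\mathcal A_j$ only grows, so it changes at most $2^{|W|}$ times. Suppose $Z\in\mathcal B_j\setminus\mathcal B_{j+1}$. Then $i_j\notin C$, and no member of $N_C(H_j)$ is included in $Z$. Hence no member of $\mathcal B_l$ is included in $Z$ for any $l>j$. So a set that leaves never returns, and $\mathcal B_j$ changes at most $2\cdot 2^{|W|}$ times.

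If step $j$ changed the pair for no coalition, then by~\eqref{eq:context} we could replace $G_j$ by $G_{j+1}$ and keep all powers. This would contradict minimality. Therefore $h\le 3\cdot2^{|\AG|+|W|}$.

The following alternating procedure decides whether a table belongs to a game of height at most $h$. Accept if it is the table of a leaf. Otherwise reject if $h=0$. If $h>0$, guess an agent and two tables, verify~\eqref{eq:rec}, and universally test both tables with $h-1$. The bound on $h$ is linear in the input length, so the procedure runs in alternating polynomial time, which equals $\PSPACE$~\cite{CKS81}.
\end{proof}

\section{Constraining two-agent games by bans}
\label{sec:bans}

In this section, $\AG=\{a,b\}$. We introduce constraints called bans and establish their basic properties. We then show that a set of bans, together with a Boolean function, can be expressed by a single frame.

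\subsection{Bans and auxiliary facts about them}

Write $G\vee H$ for $G\oplus_a H$, and $G\wedge H$ for $G\oplus_b H$. As usual, this makes a game a positive Boolean formula. For $Z\subseteq W$, let $G(Z)$ be its value when exactly the members of $Z$ are true. We say that $G$ is \textbf{true} or \textbf{false at} $Z$, and that it \textbf{computes} the monotone function $Z\mapsto G(Z)$. The next fact is immediate by induction from~\eqref{eq:rec}.

\begin{fact}
\label{fact:value}
$G(Z)=1$ if and only if some member of $N_a(G)$ is included in $Z$. Dually, $G(Z)=0$ if and only if some member of $N_b(G)$ is disjoint from $Z$.
\end{fact}

\begin{definition}[Bans]
A \textbf{ban} is a pair $(Z,w)$ with \textbf{base} $Z\subseteq W$ and \textbf{target} $w\in W$.
\begin{itemize}
\item If $w\in Z$, it is an \textbf{$a$-ban}. A set $X$ \textbf{violates} it if $w\in X\subseteq Z$. A game \textbf{shields} it if the game is false at $Z$.
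\item If $w\notin Z$, it is a \textbf{$b$-ban}. A set $Y$ \textbf{violates} it if $w\in Y\subseteq W\setminus Z$. A game \textbf{shields} it if the game is true at $Z$.
\end{itemize}
A game $G$ \textbf{obeys} an $i$-ban if no member of $N_i(G)$ violates it. It obeys a set of bans if it obeys each of them.

\emph{Intuitively, an $a$-ban says that $a$ cannot force $Z$ while leaving $w$ possible. A $b$-ban says that $b$ cannot exclude $Z$ while leaving $w$ possible.}
\end{definition}

The following fact lets us check bans leaf by leaf.

\begin{fact}[Shielding]
\label{fact:shield}
A leaf obeys $(Z,w)$ if and only if it differs from $w$. A compound game obeys a ban if and only if it shields the ban or both immediate subgames obey it. Consequently, $G$ obeys $(Z,w)$ if and only if every occurrence of $w$ in $G$ lies in a subgame that shields $(Z,w)$.
\end{fact}

\begin{proof}
The first claim is clear. For the second, by duality we consider an $a$-ban. If $G(Z)=0$, then $a$ has no power inside $Z$, so $G$ obeys the ban.

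Suppose $G(Z)=1$. If $G=G_1\vee G_2$, the claim follows from $N_a(G)=N_a(G_1)\cup N_a(G_2)$. If $G=G_1\wedge G_2$, then $a$ has a power inside $Z$ in both subgames. So a violating power in either subgame extends to a violating power in $G$. Conversely, if $X_1\cup X_2$ violates the ban, then so does $X_1$ or $X_2$.

The last claim follows by induction, since the leaf $w$ never shields $(Z,w)$.
\end{proof}

A ban also makes its target irrelevant to the value of the game on certain sets.

\begin{fact}[Deletion]
\label{fact:delete}
Suppose that $G$ obeys $(Z,w)$ and is true at $X$. Suppose also that $X\subseteq Z$ if this is an $a$-ban, and that $Z\subseteq X$ if it is a $b$-ban. Then $G$ is true at $X\setminus\{w\}$.
\end{fact}

\begin{proof}
For an $a$-ban, a power of $a$ inside $X$ lies inside $Z$, and so it omits $w$. For a $b$-ban, a power of $b$ disjoint from $X\setminus\{w\}$ would be disjoint from $Z$. It would therefore omit $w$ and be disjoint from $X$, which is impossible. In both cases Fact~\ref{fact:value} gives the claim.
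\end{proof}

In this situation we say that the ban \textbf{deletes} $w$ from $X$. A game \textbf{separates} $X$ from $J$ if it is true at $X$ and false at $J$.

\begin{fact}[Descent]
\label{fact:descent}
Suppose that $G$ obeys a set $S$ of bans and separates $X$ from $J$, and that every member of $X\setminus J$ is the target of a ban in $S$. Then some subgame of $G$ obeys $S$, separates $X$ from $J$, and shields a ban in $S$.
\end{fact}

\begin{proof}
Let $H$ be a smallest subgame that obeys $S$ and separates $X$ from $J$. It is not a leaf, since a separating leaf belongs to $X\setminus J$. Whichever connective is at its root, one of its immediate subgames separates $X$ from $J$. If $H$ shielded no ban in $S$, this subgame would obey $S$ by Fact~\ref{fact:shield}, contradicting minimality.
\end{proof}

\subsection{From bans to frames}

Bans only exclude powers, whereas a frame must list the powers exactly. Two extra outcomes close this gap.

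Let $S$ be a set of bans over $W$, and let $f:\Pow(W)\to\{0,1\}$ be monotone and nonconstant. Take new outcomes $u,v$ and put $W'=W\cup\{u,v\}$. The frame $\NF(S,f)$ over $W'$ has $N_\emptyset=\{W'\}$, $N_\AG=\{\{w\}\mid w\in W'\}$, and
\begin{align*}
N_a&=\{X\subseteq W'\mid f(X\cap W)=1,\text{ and } (v\in X\text{ or }X\cap W\text{ violates no $a$-ban in }S)\},\\
N_b&=\{Y\subseteq W'\mid f(W\setminus Y)=0,\text{ and } (u\in Y\text{ or }Y\cap W\text{ violates no $b$-ban in }S)\}.
\end{align*}
Both families contain $W'$ and omit $\emptyset$. Both are closed under binary unions, and under adding $u$ or $v$ to a member. Since $f$ is monotone, every member of $N_a$ meets every member of $N_b$. By Fact~\ref{fact:concurrent}, $\NF(S,f)$ therefore always comes from a concurrent game.

\begin{proposition}
\label{prop:completion}
$\NF(S,f)$ is a PI-frame if and only if some game over $W$ computes $f$ and obeys $S$. Moreover, every game represented by $\NF(S,f)$ yields such a game with no more leaves.
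\end{proposition}

\begin{proof}
($\Leftarrow$) Let $G$ compute $f$ and obey $S$. By Fact~\ref{fact:value}, for $i\in\{a,b\}$ we have $N_i(G)\subseteq N_i$, and every member of $N_i$ includes a member of $N_i(G)$. Put
\[
G_a=\bigvee_{X\in N_a}\bigwedge X,\qquad G_b=\bigwedge_{Y\in N_b}\bigvee Y.
\]
Then $N_a(G_a)=N_a$ and $N_b(G_b)=N_b$. Every $Y\in N_b(G_a)$ meets all members of $N_a$, and in particular all members of $N_a(G)$. Hence $f(W\setminus Y)=0$, and so $Y\cup\{u\}\in N_b$. Dually, $X\cup\{v\}\in N_a$ for every $X\in N_a(G_b)$.

Let $G_1=G\wedge(u\vee G_a)$. By the observations above and the closure properties of $N_a$,
\[
N_a(G_1)=N_a(G)\sqcup(\{\{u\}\}\cup N_a)=N_a,
\qquad
N_b(G)\subseteq N_b(G_1)\subseteq N_b.
\]
Let $G_2=G_1\vee(v\wedge G_b)$. In the same way,
\[
N_b(G_2)=N_b(G_1)\sqcup(\{\{v\}\}\cup N_b)=N_b,
\qquad
N_a(G_2)=N_a.
\]
Every outcome of $W'$ occurs in $G_2$, so the powers of $\emptyset$ and $\AG$ are also as required.

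\smallskip
($\Rightarrow$) Let $\NF(S,f)$ represent $G'$, and let $Z\subseteq W$. If $G'$ is true at $Z\cup\{u\}$, this set includes a member of $N_a$, so $f(Z)=1$. If $G'$ is false there, a member of $N_b$ is disjoint from $Z$, so $f(Z)=0$. Thus $G'(Z\cup\{u\})=f(Z)$.

Next, $G'$ obeys $(Z\cup\{u\},w)$ for every $(Z,w)\in S$. This follows from the definition of the frame, because a power of $a$ inside $Z\cup\{u\}$ omits $v$, and a power of $b$ disjoint from $Z\cup\{u\}$ omits $u$.

Substitute $1$ for $u$ and $0$ for $v$ in $G'$. Simplify from the leaves upward, using $1\vee H=1$, $0\wedge H=0$, $0\vee H=1\wedge H=H$, and the symmetric rules. Since $f$ is nonconstant, the result is a game $G$ over $W$, and it computes $f$.

Let $(Z,w)\in S$. An occurrence of $w$ in $G$ comes from one in $G'$, which lies in a subgame $H'$ shielding $(Z\cup\{u\},w)$. Since the occurrence survives, the simplified form of $H'$ is a subgame of $G$ containing it. This subgame shields $(Z,w)$. By Fact~\ref{fact:shield}, $G$ obeys $S$.
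\end{proof}

\section{Lower bounds}
\label{sec:lower}

We continue with two agents until Theorem~\ref{thm:hard}. We first recast quantified Boolean formulas as circuits whose tests inspect the path by which they are visited. We then translate a circuit into a set of bans and a Boolean function, and verify both directions of the translation.

\subsection{Circuits with tests}

\begin{definition}[Circuits]
A \textbf{circuit} is a finite linearly ordered set $V$ of nodes, each with a \textbf{color} $c(\delta)\in\{0,1,2,3\}$. Nodes of color $3$ are \textbf{tests}, and the others are \textbf{gates}.
\begin{itemize}
\item Every gate has one or more \textbf{requirements}. These are nonempty sets of earlier nodes, whose members are the \textbf{children} of the gate.
\item A requirement of a gate of color $0$ consists of at most one gate of color $1$ and at most one gate of color $2$.
\item A gate of color $1$ or $2$ has a single requirement $\{\delta\}$, where $c(\delta)\in\{0,3\}$.
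\item Every test $\tau$ has an \textbf{owner} $\own(\tau)$, which is a gate. Distinct tests have distinct owners.
\item One gate $\beta_0$ of color $0$ is the \textbf{root}.
\end{itemize}
Let $\Gamma$ be a set of gates. For a test, $\Gamma\vdash\tau$ means that $\own(\tau)\in\Gamma$. For a gate, $\Gamma\vdash\beta$ means that every requirement of $\beta$ contains some $\delta$ with $\Gamma\cup\{\beta\}\vdash\delta$. The circuit is \textbf{true} if $\emptyset\vdash\beta_0$.
\end{definition}

Write $F(\Gamma)=\{\delta\in V\mid\Gamma\nvdash\delta\}$. This set can only shrink as $\Gamma$ grows. Note also that a gate and the members of any one of its requirements have pairwise distinct colors.

\begin{fact}
\label{fact:qbf}
Truth of circuits is $\PSPACE$-hard under logarithmic-space reductions.
\end{fact}

\begin{proof}
We reduce from truth of prenex quantified Boolean sentences whose matrix is built from literals by binary conjunctions and disjunctions~\cite{SM73}.

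Give each quantifier and each connective a gate of color $0$, with two fresh children of colors $1$ and $2$. For $\exists$ and $\vee$, the two children form one requirement. For $\forall$ and $\wedge$, they form two singleton requirements. The children of a connective gate lead to the nodes of its two subformulas. Both children of a quantifier gate lead to the node of its scope. The root is the gate of the first quantifier.

Each literal is represented by a single test. The owner of $x$ is the first child of the quantifier gate for $x$, and the owner of $\neg x$ is the second child. A path through the quantifier gates thus records a truth assignment in $\Gamma$, and the tests read this assignment. So the circuit is true exactly when the sentence is.
\end{proof}

Recording an assignment as a growing set of hypotheses is the idea behind Statman's hardness proof for intuitionistic logic~\cite{Sta79}. Our task is to make a game keep such a record with very few outcomes.

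\subsection{Construction of the bans}

\paragraph{Outcomes and addresses.}
Fix a circuit with $m$ gates. Give the gates distinct binary codes of length $r=\lceil\log_2 m\rceil$, and let $\beta(i)$ be the $i$th bit of the code of $\beta$. For $0\le j\le4$, put
\[
A_j=\{(j,i,\varepsilon)\mid 1\le i\le r,\ \varepsilon\in\{0,1\}\},
\qquad
[\beta]_j=\{(j,i,\beta(i))\mid 1\le i\le r\}.
\]
The set of outcomes is
\[
W=A_0\cup\dots\cup A_4\cup\{o_0,o_1,o_2,o_3,\ e_0,e_1,e_2,e_3,\ t_0,t_1,t_2,\ p,q,g\}.
\]
It has $10r+14$ elements.

The \textbf{address} of a gate $\beta$ is $\rho_\beta=[\beta]_{c(\beta)}$, and that of a test $\tau$ is $\rho_\tau=[\own(\tau)]_3$. For every node $\delta$, put $\bar\rho_\delta=A_{c(\delta)}\setminus\rho_\delta$. For nodes $\delta,\delta'$ of the same color,
\begin{equation}
\label{eq:address}
\rho_\delta\cap\bar\rho_{\delta'}\neq\emptyset\quad\text{if and only if}\quad\delta\neq\delta'.
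\end{equation}

\paragraph{Distinguished sets.}
Let $\beta$ be a gate, $R$ a requirement of $\beta$, $\tau$ a test, and $c\le2$. Put
\begin{align*}
J&=W\setminus\{o_0,o_1,o_2,o_3,g\},\\
U&=A_0\cup A_1\cup A_2\cup\{e_0,e_1,e_2,e_3,q\},\\
Q_\beta&=\{o_{c(\beta)},t_{c(\beta)}\}\cup\rho_\beta\cup[\beta]_4\cup\{e_{c(\delta)}\mid\delta\text{ is a child of }\beta\},\\
Q_\tau&=\{o_3\}\cup\rho_\tau,\\
P_c&=W\setminus\{p,t_c\},\\
P_{\beta,R}&=W\setminus\Bigl(\{q\}\cup\bar\rho_\beta\cup\bigcup_{\delta\in R}\bigl(\bar\rho_\delta\cup\{e_{c(\delta)}\}\bigr)\Bigr),\\
P_\tau&=W\setminus(A_4\cup\bar\rho_\tau).
\end{align*}
A game \textbf{certifies} a node $\delta$ if it separates $Q_\delta$ from $J$.

\paragraph{The bans.}
Let $S$ consist of the following bans, where $1\le i,i'\le r$ and $\varepsilon\in\{0,1\}$.
\[
\begin{array}{c|c|c|c|l}
&\text{agent}&\text{base}&\text{target}&\text{range}\\ \hline
\text{(B1)}&b&\{p\}&w&w\in U\\
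\text{(B2)}&b&\{(3,i,\varepsilon)\}&(4,i,1-\varepsilon)&\text{all }i,\varepsilon\\
\text{(B3)}&a&W\setminus\{(4,i,0),(4,i,1)\}&(4,i',\varepsilon)&i'\neq i\\
\text{(B4)}&a&P_c&o_c&c\le2\\
\text{(B5)}&a&P_{\beta,R}&t_{c(\beta)}&R\text{ a requirement of }\beta\\
\text{(B6)}&a&P_\tau&o_3&\tau\text{ a test}\\
\text{(B7)}&b&Q_\delta&e_{c(\delta)}&\delta\in V\\
\text{(B8)}&b&Q_{\beta_0}&g&
\end{array}
\]
For a set $\Gamma$ of gates and a set $\Delta$ of nodes, let $S[\Gamma,\Delta]$ consist of:
\begin{itemize}
\item all bans (B1)--(B5);
\item the bans (B6) for tests whose owner is not in $\Gamma$;
\item the bans (B7) for nodes in $\Delta$.
\end{itemize}
This set shrinks when $\Gamma$ grows or $\Delta$ shrinks.

\emph{Intuitively, a game certifying $\beta$ may shield the ban (B6) of the test owned by $\beta$. This corresponds to adding $\beta$ to $\Gamma$. The bans (B2) and (B3) stop it from shielding the ban of any other test. The bans (B4), (B5), and (B7) make it attend to the requirements of $\beta$, and (B1) keeps (B5) in force while it does so. The ban (B8) starts the process at the root.}

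\paragraph{The Boolean function.}
For each gate $\beta$, put
\[
K_\beta=\Bigl(\bigvee(A_3\setminus[\beta]_3)\Bigr)\vee\Bigl(\bigwedge[\beta]_4\Bigr).
\]
Define
\[
D=\bigvee_{c\le2}\Bigl(\bigl(p\vee(q\wedge t_c)\bigr)\wedge o_c\Bigr)
\ \vee\ \bigvee_{\tau\text{ a test}}\Bigl(K_{\own(\tau)}\wedge\bigl(\textstyle\bigwedge Q_\tau\bigr)\Bigr).
\]
Let $f$ be the function computed by
\[
G_0=(p\vee q)\wedge(D\vee g).
\]
Then $f(\{q,g\})=1$ and $f(J)=0$.

\begin{fact}
\label{fact:gadgets}
~
\begin{enumerate}
\item $K_\beta$ obeys $S$. If $\beta$ owns $\tau$, then $K_\beta$ is false at $P_\tau$.
\item $\bigwedge Q_\tau$ obeys every ban in $S$ other than the ban \textup{(B6)} for $\tau$.
\item $D$ and $p\vee q$ obey $S$, and $G_0$ obeys every ban in $S$ other than \textup{(B8)}.
\end{enumerate}
\end{fact}

\begin{proof}
We apply Fact~\ref{fact:shield}. No ban has $p$ or a member of $A_3$ as its target.

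(1) Consider a leaf $(4,i,\beta(i))$ of $K_\beta$. The ban (B2) with this target has base $\{(3,i,1-\beta(i))\}$, where $K_\beta$ is true. The subgame $\bigwedge[\beta]_4$ is false at every base of (B3). For the second claim, $P_\tau$ omits both $A_4$ and $A_3\setminus[\beta]_3$.

(2) The only relevant bans are those of (B6). By~\eqref{eq:address}, $\bigwedge Q_\tau$ is false at $P_{\tau'}$ for every $\tau'\neq\tau$.

(3) Every occurrence of $q$ lies in a disjunction with $p$, which shields (B1). The subgame $q\wedge t_c$ shields (B5). The disjunct of $D$ containing $o_c$, for $c\le2$, is false at $P_c$. The disjuncts for tests obey $S$ by (1) and (2). Finally, $g$ is the target of (B8) only.
\end{proof}

\subsection{From true circuits to games}

\begin{proposition}
\label{prop:complete}
If the circuit is true, then some game computes $f$ and obeys $S$.
\end{proposition}

\begin{proof}
Whenever $\Gamma\vdash\delta$, we define a game $H(\delta,\Gamma)$ by recursion on $\delta$. For a test, let $H(\tau,\Gamma)=\bigwedge Q_\tau$.

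For a gate $\beta$ of color $c$, let $\Gamma'=\Gamma\cup\{\beta\}$, and let $\Theta$ be the set of children $\delta$ of $\beta$ with $\Gamma'\vdash\delta$. This set meets every requirement of $\beta$. Put
\begin{align*}
T_\delta&=e_{c(\delta)}\vee\bigvee\bar\rho_\delta\qquad(\delta\in\Theta),\\
M&=t_c\wedge\Bigl(\bigwedge\rho_\beta\Bigr)\wedge\bigwedge_{\delta\in\Theta}T_\delta,\\
E&=\bigl((p\vee M)\wedge o_c\bigr)\vee\bigvee_{\delta\in\Theta}H(\delta,\Gamma'),\\
H(\beta,\Gamma)&=K_\beta\wedge E.
\end{align*}

\noindent\textbf{Claim 1.} $H(\delta,\Gamma)$ is true at $Q_\delta$ and obeys $S[\Gamma,V]$.

For tests, this follows from Fact~\ref{fact:gadgets}(2). Consider a gate $\beta$, with the notation above. The games $K_\beta$, $M$, and $o_c$ are true at $Q_\beta$, and hence so is $H(\beta,\Gamma)$. We now find a shielding subgame for each occurrence of a target.

\begin{itemize}
\item Occurrences in $K_\beta$ are covered by Fact~\ref{fact:gadgets}(1).

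\item Occurrences in $H(\delta,\Gamma')$ are covered for $S[\Gamma',V]$ by induction. The only possible further ban is (B6) for a test $\tau$ owned by $\beta$. The whole game shields it, because $K_\beta$ is false at $P_\tau$.

\item The displayed occurrence of $o_c$ lies in $(p\vee M)\wedge o_c$, which is false at $P_c$.

\item For the occurrence of $t_c$ in $M$, consider a base $P_{\beta',R}$ with $c(\beta')=c$. If $\beta'\neq\beta$, then $\bigwedge\rho_\beta$ is false there by~\eqref{eq:address}. If $\beta'=\beta$, choose $\delta\in R\cap\Theta$; then $T_\delta$ is false there. In both cases $M$ shields the ban.

\item The other leaves of $M$ belong to $U\cup A_3$. The subgame $p\vee M$ shields (B1). What remains is the leaf $e_{c(\delta)}$ of $T_\delta$ and a ban (B7) for a node $\delta'$ of the same color as $\delta$. If $\delta'\neq\delta$, then $T_\delta$ is true at $Q_{\delta'}$ by~\eqref{eq:address}. If $\delta'=\delta$, then $E$ is true at $Q_\delta$, because its disjunct $H(\delta,\Gamma')$ is.
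\end{itemize}

\noindent\textbf{Claim 2.} If $p\vee q$, $H(\delta,\Gamma)$, and all $K_\gamma$ with $\gamma\in\Gamma$ are true at $Z$, then $D$ is true at $Z$.

We use induction on $\delta$. For a test $\tau$, we have $\own(\tau)\in\Gamma$, so the disjunct of $D$ for $\tau$ is true. For a gate $\beta$, both $K_\beta$ and $E$ are true at $Z$. If some $H(\delta',\Gamma')$ with $\delta'\in\Theta$ is true, the induction hypothesis applies. Otherwise $o_c\in Z$, and $Z$ contains $p$ or $t_c$. Since $Z$ also contains $p$ or $q$, the disjunct of $D$ for $c$ is true.

\smallskip
Now put
\[
G=(p\vee q)\wedge\bigl(D\vee g\vee H(\beta_0,\emptyset)\bigr).
\]
By Claim~2, $G$ computes $f$. By Claim~1 and Fact~\ref{fact:gadgets}(3), it obeys (B1)--(B7). Its second conjunct contains the only occurrence of $g$ and is true at $Q_{\beta_0}$. So $G$ also obeys (B8).
\end{proof}

\subsection{From games to true circuits}

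For the converse we must deal with an arbitrary game, which need not resemble the one just constructed. The next proposition extracts one step of the evaluation of the circuit from it.

\begin{proposition}[One step of descent]
\label{prop:step}
~
\begin{enumerate}
\item Let $\beta$ be a gate that belongs to $\Gamma$ or owns no test, and let $\Delta$ include a requirement of $\beta$. If $G$ obeys $S[\Gamma,\Delta]$ and certifies $\beta$, then some subgame of $G$ obeys $S[\Gamma,\Delta]$ and certifies a node in $\Delta$.

\item Let $\Delta$ be any set of nodes. If $G$ computes $f$ and obeys $S$, then some subgame of $G$ obeys $S[\emptyset,\Delta]$ and certifies a node in $\Delta\cup\{\beta_0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $c=c(\beta)$. We have $Q_\beta\setminus J=\{o_c\}$, and $o_c$ is the target of a ban (B4). By Fact~\ref{fact:descent}, some subgame $H$ obeys $S[\Gamma,\Delta]$, certifies $\beta$, and shields a ban in $S[\Gamma,\Delta]$. Using monotonicity and Fact~\ref{fact:delete}, we show that this ban is not among (B1)--(B6).

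\begin{itemize}
\item \textbf{(B1) and (B2).} Their bases are included in $J$, so $H$ is false at them.

\item \textbf{(B3).} The game $H$ is true at $W$, and the bans (B2) delete $(4,i,0)$ and $(4,i,1)$ from $W$. So $H$ is true at every base of (B3).

\item \textbf{(B4).} If $c'\neq c$, then $Q_\beta\subseteq P_{c'}$, so $H$ is true at $P_{c'}$. For $P_c$, take a requirement $R\subseteq\Delta$ of $\beta$. The game $H$ is true at
\[
Q_\beta\cup\bigcup_{\delta\in R}Q_\delta.
\]
By the rules on colors, $e_{c(\delta)}\notin Q_{\delta'}$ for all $\delta,\delta'\in R$. So the bans (B7) for the members of $R$ delete the outcomes $e_{c(\delta)}$, $\delta\in R$, one after another. Since $\beta$ and the members of $R$ have distinct colors, the remaining set is included in $P_{\beta,R}$. Now (B5) deletes $t_c$, and the result is included in $P_c$. So $H$ is true at $P_c$.

\item \textbf{(B5).} The bans (B1) delete all members of $U$ from $Q_\beta\cup\{p\}$. Thus $H$ is true at $\{p,o_c,t_c\}\cup[\beta]_4$. This set is included in every base of (B5).

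\item \textbf{(B6).} Let $\tau$ be a test with owner $\gamma\notin\Gamma$. By the assumption on $\beta$, we have $\gamma\neq\beta$. Choose $i$ with $\gamma(i)\neq\beta(i)$, and start from $Q_\beta\cup[\gamma]_3$. A ban (B2) deletes $(4,i,\beta(i))$. The set now contains neither $(4,i,0)$ nor $(4,i,1)$, so the bans (B3) delete the rest of $[\beta]_4$. The result is included in $P_\tau$. So $H$ is true at $P_\tau$.
\end{itemize}

Therefore $H$ shields the ban (B7) for some $\delta\in\Delta$. It is then true at $Q_\delta$ and false at $J$, as required.

\smallskip
(2) The game $G$ separates $\{q,g\}$ from $J$, and $\{q,g\}\setminus J=\{g\}$. Apply Fact~\ref{fact:descent} to $S[\emptyset,\Delta]$ together with (B8), and let $H$ be the resulting subgame.

As before, $H$ is false at the bases of (B1) and (B2). It is true at the bases of (B3), (B4), and (B6), because they include $\{q,g\}$. A ban (B1) deletes $q$ from $\{p,q,g\}$, so $H$ is true at $\{p,g\}$, and hence at every base of (B5). Thus $H$ shields (B8) or the ban (B7) for a node in $\Delta$.
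\end{proof}

\begin{proposition}
\label{prop:sound}
~
\begin{enumerate}
\item No game that obeys $S[\Gamma,F(\Gamma)]$ certifies a node in $F(\Gamma)$.
\item If some game computes $f$ and obeys $S$, then the circuit is true.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $F_\delta(\Gamma)$ be the set of members of $F(\Gamma)$ earlier than $\delta$. We prove a stronger statement by induction on $\delta$, for all $\Gamma$ at once: if $\delta\in F(\Gamma)$, then no game obeying $S[\Gamma,F_\delta(\Gamma)]$ certifies $\delta$. Suppose that $G$ is a counterexample.

If $\delta$ is a test, its owner is not in $\Gamma$. Since $Q_\delta\subseteq P_\delta$, its ban (B6) deletes $o_3$ from $Q_\delta$. So $G$ is true at $\rho_\delta\subseteq J$, a contradiction.

If $\delta$ is a gate, put $\Gamma'=\Gamma\cup\{\delta\}$ and $\Delta=F_\delta(\Gamma')$. Since $\Gamma\nvdash\delta$, the set $\Delta$ includes a requirement of $\delta$. Also $S[\Gamma',\Delta]\subseteq S[\Gamma,F_\delta(\Gamma)]$. By Proposition~\ref{prop:step}(1), a subgame of $G$ obeys $S[\Gamma',\Delta]$ and certifies some $\delta'\in\Delta$. As $F_{\delta'}(\Gamma')\subseteq\Delta$, this contradicts the induction hypothesis for $\delta'$.

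\smallskip
(2) Apply Proposition~\ref{prop:step}(2) with $\Delta=F(\emptyset)$. If $\beta_0$ belonged to $F(\emptyset)$, the resulting subgame would contradict (1).
\end{proof}

\subsection{The complexity of the representation problem}

\begin{theorem}[Main theorem]
\label{thm:hard}
For every fixed set of at least two agents, the representation problem is $\PSPACE$-complete under logarithmic-space reductions. For two agents, it remains so on frames that are determined, consist of the actual powers of a concurrent game, and have $N_a$ and $N_b$ closed under binary unions.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness with two agents, map a circuit to $\NF(S,f)$. By Propositions~\ref{prop:completion}, \ref{prop:complete}, and~\ref{prop:sound}, this is a PI-frame exactly when the circuit is true.

The frame has $10r+16=O(\log m)$ outcomes, so a set of outcomes fits in logarithmic space. For each such set, we can evaluate $f$ and check all bans by scanning the circuit. Hence the table is computable in logarithmic space, and Fact~\ref{fact:qbf} gives hardness.

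\paragraph{The additional properties.}
We noted in Section~\ref{sec:bans} that the frame comes from a concurrent game and that $N_a$ and $N_b$ are closed under unions. For determinacy, let $Z\subseteq W'$.

If $f(Z\cap W)=1$, then $a$ has a power in $G_0$ included in $Z$. It belongs to $N_a$ by Fact~\ref{fact:gadgets}(3).

Otherwise take a minimal $Y\subseteq W\setminus Z$ with $f(W\setminus Y)=0$. By Fact~\ref{fact:value} and minimality, $Y\in N_b(G_0)$. So (B8) is the only $b$-ban that $Y$ could violate. Suppose that $Y$ is disjoint from $Q_{\beta_0}$. Then $o_0,t_0\notin Y$, and $f(W\setminus Y)=0$ forces $p,q\in Y$. By minimality $Y=\{p,q\}$, which omits $g$. Hence $Y$ does not violate (B8), and $Y\in N_b$.

\paragraph{More agents.}
Let $\{a,b\}\subseteq\AG$. Extend a two-agent frame by putting $N'_C=N_{C\cap\{a,b\}}$. If the original frame represents a game, the extended frame represents the same game. Conversely, suppose that the extended frame represents a game, and hand every node not belonging to $a$ over to $b$. The powers of $b$ in the resulting two-agent game are $N'_{\AG\setminus\{a\}}=N_b$. The powers of $\emptyset$, of $a$, and of the grand coalition are unchanged. So the original frame represents this game.
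\end{proof}

\subsection{The size of representing games}

Fix the set of agents. Let $\ell(n)$ be the least number such that every PI-frame with $n$ outcomes represents a game with at most $\ell(n)$ leaves.

\begin{theorem}
\label{thm:size}
For every fixed set of at least two agents, $\ell(n)=2^{2^{\Theta(n)}}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. The translations at the end of the previous proof preserve the number of leaves, so it suffices to prove the lower bound for two agents.

\paragraph{The circuit.}
Fix $k\ge1$. Take gates $\gamma_1,\dots,\gamma_{k+1}$ of color $0$, with root $\gamma_1$. For $i\le k$ and $j\in\{1,2\}$, take gates $\lambda_{ij}$ and $\mu_{ij}$ of color $j$, and a test $\tau_{ij}$ owned by $\lambda_{ij}$. The requirements are as follows.
\[
\begin{array}{c|l}
\text{gate}&\text{requirements}\\ \hline
\gamma_i\ (i\le k)&\{\lambda_{i1}\},\ \{\lambda_{i2}\}\\
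\lambda_{ij}&\{\gamma_{i+1}\}\\
\gamma_{k+1}&\{\mu_{11},\mu_{12}\},\ \dots,\ \{\mu_{k1},\mu_{k2}\}\\
\mu_{ij}&\{\tau_{ij}\}
\end{array}
\]
Put $\Lambda_i=\{\lambda_{i1},\lambda_{i2}\}$ for $i\le k$, and $\Lambda_{k+1}=\emptyset$. By downward induction on $i$, for every $\delta\in\Lambda_i\cup\{\gamma_i\}$,
\begin{equation}
\label{eq:levels}
\Gamma\vdash\delta\quad\text{if and only if}\quad\Gamma\text{ meets each of }\Lambda_1,\dots,\Lambda_{i-1}.
\end{equation}
In particular, the circuit is true, so $\NF(S,f)$ is a PI-frame.

Let $G$ be any game that computes $f$ and obeys $S$. A \textbf{choice of length $i$} is a set consisting of one member of each of $\Lambda_1,\dots,\Lambda_i$. Whenever we apply Proposition~\ref{prop:step} in the following claim, we use Proposition~\ref{prop:sound}(1) to rule out that the certified node is in $F(\Gamma)$, for the current choice $\Gamma$.

\smallskip
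\noindent\textbf{Claim.} For every choice $\Gamma$ of length $i\le k$ and every $\Delta\subseteq\Lambda_{i+1}$, some subgame of $G$ obeys $S[\Gamma,F(\Gamma)\cup\Delta]$ and certifies a node in $\Delta\cup\{\gamma_{i+1}\}$.

For $i=0$, this follows from Proposition~\ref{prop:step}(2). Suppose the claim holds for a choice $\Gamma$ of length $i<k$. Let $\lambda\in\Lambda_{i+1}$, $\Gamma'=\Gamma\cup\{\lambda\}$, and $\Delta'\subseteq\Lambda_{i+2}$.

The claim for $\Delta=\{\lambda\}$ gives a subgame that obeys $S[\Gamma,F(\Gamma)\cup\{\lambda\}]$ and certifies $\lambda$ or $\gamma_{i+1}$. In the second case we apply Proposition~\ref{prop:step}(1) to $\gamma_{i+1}$, which owns no test. Either way, we obtain a subgame that obeys $S[\Gamma,F(\Gamma)]$ and certifies $\lambda$.

By~\eqref{eq:levels}, $\Delta'\cup\{\gamma_{i+2}\}\subseteq F(\Gamma)$. So this subgame obeys
\[
S[\Gamma',\ F(\Gamma')\cup\Delta'\cup\{\gamma_{i+2}\}].
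\]
Applying Proposition~\ref{prop:step}(1) to $\lambda$ proves the claim for $\Gamma'$ and $\Delta'$.

\paragraph{Counting subgames.}
For each of the $2^k$ choices $\Gamma$ of length $k$, the claim gives a subgame $G_\Gamma$ that obeys $S[\Gamma,F(\Gamma)]$ and certifies $\gamma_{k+1}$. Suppose that $G_\Gamma=G_{\Gamma'}$ for two different choices. This subgame obeys
\[
S[\Gamma,F(\Gamma)]\cup S[\Gamma',F(\Gamma')]=S[\Gamma\cap\Gamma',\ F(\Gamma)\cup F(\Gamma')].
\]
If the choices differ in $\Lambda_i$, then $F(\Gamma)\cup F(\Gamma')$ includes the requirement $\{\mu_{i1},\mu_{i2}\}$ of $\gamma_{k+1}$. By Proposition~\ref{prop:step}(1), some game obeys the displayed set and certifies a node in $F(\Gamma)$ or in $F(\Gamma')$. This contradicts Proposition~\ref{prop:sound}(1).

Thus $G$ has at least $2^k$ distinct subgames, and hence at least $2^{k-1}$ leaves. By Proposition~\ref{prop:completion}, every game represented by $\NF(S,f)$ has at least $2^{k-1}$ leaves as well. This frame has $10\lceil\log_2(5k+1)\rceil+16$ outcomes. Since unused outcomes can be added to a frame, the lower bound follows for all large $n$.
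\end{proof}

\section{Consequences for representation theorems and axiomatizations}
\label{sec:laws}

\subsection{No finite list of monadic conditions is sufficient}

A representation theorem is informative only if its conditions have a restricted form. We use the following broad class. A \textbf{monadic condition} is a sentence built from atoms
\[
x=y,\qquad x\in X,\qquad X\in N_C,\qquad |X|\le|Y|
\]
by Boolean connectives and by quantifiers over outcomes and over arbitrary sets of outcomes.

Determinacy is monadic, and so are the conditions of Fact~\ref{fact:concurrent} and of true playability~\cite{GJT13}. The decomposition condition of~\cite{CJA26a} is stated with a quantifier over families. It has a monadic equivalent: every element of a power $X$ of the smaller coalition lies in a power of the larger coalition that is included in $X$.

\begin{theorem}
\label{thm:mso}
Fix a set of at least two agents. There is no finite list of monadic conditions satisfied by exactly the PI-frames among all finite frames.
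\end{theorem}

\begin{proof}
The value of a variable takes at most $|W|$ bits, while the table has more than $2^{|W|}$ bits. A fixed monadic condition can therefore be evaluated in logarithmic space, by running through the values of its variables. If a finite list characterized the PI-frames, then by Theorem~\ref{thm:hard} every problem in $\PSPACE$ would be decidable in logarithmic space. This contradicts the space hierarchy theorem~\cite{SHL65}.
\end{proof}

\paragraph{Remarks.}
One could also allow quantifiers over families of sets of outcomes. A family takes $2^{|W|}$ bits, so each such condition defines a class of tables in the polynomial hierarchy. By Theorem~\ref{thm:hard}, finitely many of these stronger conditions do not suffice either, unless the polynomial hierarchy equals $\PSPACE$.

\subsection{The logic of actual powers under perfect information}

The language of Socially Friendly Coalition Logic~\cite{GE18} has propositional variables, Boolean connectives, and formulas $[C](\phi;\psi_1,\dots,\psi_k)$ for $k\ge0$. Such a formula holds at a state if $C$ has an actual power there in which every state satisfies $\phi$ and each $\psi_i$ holds at some state.

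A \textbf{PI-model} consists of a nonempty set of states, a valuation, and, for each state, a game whose outcomes are states. The actual powers at a state are those of its game. Let $\LOGPI$ be the set of formulas valid in all PI-models.

A set $\Sigma$ \textbf{axiomatizes} $\LOGPI$ if $\LOGPI$ is the closure of $\Sigma$ and the propositional tautologies under modus ponens, uniform substitution, and replacement of equivalents.

\begin{theorem}
\label{thm:logic}
For every finite set of agents, $\LOGPI$ is decidable. If there are at least two agents, then no set of formulas in finitely many propositional variables axiomatizes it. In particular, no finite set does.
\end{theorem}

\begin{proof}
~
\paragraph{Decidability.}
Fix finitely many variables. The $0$-type of a state is its valuation of these variables. Its $(d+1)$-type consists of this valuation and the powers of its game after each leaf has been relabeled by its $d$-type. By induction, the truth of a formula of modal depth at most $d$ can be computed from the $d$-type.

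Let $\mathcal T_d$ be the finite set of $d$-types realized in PI-models. Then $\mathcal T_{d+1}$ consists of all pairs of a valuation and a PI-frame over $\mathcal T_d$. To realize such a pair, take a disjoint union of models realizing the $d$-types, and add a fresh state with the required valuation and game. By Theorem~\ref{thm:upper}, each $\mathcal T_d$ is computable, so validity is decidable.

\paragraph{Validity on frames.}
The rest of the proof follows a familiar pattern, in which a finite frame is described by a formula; compare~\cite{HHK02}.

For a frame $\NF$ over $W$, let $\widehat\NF$ be the neighborhood frame with state set $W$ in which $C$ has the powers $N_C$ at every state. We show that $\widehat\NF$ validates $\LOGPI$ if and only if $\NF$ is a PI-frame. If $\NF$ is a PI-frame, this is immediate.

Suppose that it is not. Choose satisfiable Boolean formulas $\theta_w$, for $w\in W$, that are mutually exclusive and jointly exhaustive. Put
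\[
\chi_{C,X}=[C]\Bigl(\bigvee_{w\in X}\theta_w;\ (\theta_w)_{w\in X}\Bigr),
\qquad
\chi=\bigwedge_{C\subseteq\AG}\Bigl(\bigwedge_{X\in N_C}\chi_{C,X}\wedge\bigwedge_{X\in\Pow(W)\setminus N_C}\neg\chi_{C,X}\Bigr).
\]
The formula $\chi$ holds in $\widehat\NF$ under a valuation that makes each $\theta_w$ true exactly at $w$. Suppose that it held at a state of a PI-model. Relabel each leaf of the game at that state by the unique $w$ such that $\theta_w$ holds at the leaf. Then $\NF$ would represent the relabeled game, contrary to assumption. So $\neg\chi$ belongs to $\LOGPI$ but is not valid on $\widehat\NF$.

\paragraph{Non-axiomatizability.}
Suppose that $\Sigma$ axiomatizes $\LOGPI$ and uses only variables from a finite set $\Pi$. The three rules preserve validity on $\widehat\NF$. Hence $\NF$ is a PI-frame if and only if $\widehat\NF$ validates $\Sigma$.

A valuation of $\Pi$ is a map $\pi:W\to\Pow(\Pi)$. By induction on formulas, whether $\Sigma$ holds at all states under $\pi$ depends only on the image $\pi[W]$ and the families $\{\pi[X]\mid X\in N_C\}$. These data range over a finite set that does not depend on $W$, so the acceptable values can be stored in the finite control of a machine. Since $\pi$ takes $O(|W|)$ bits, we can check all valuations in logarithmic space. As in Theorem~\ref{thm:mso}, this contradicts Theorem~\ref{thm:hard} and the space hierarchy theorem.
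\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Perfect information affects the two notions of power very differently. For alpha powers it adds one law, and each agent needs to move only once. For actual powers, already with two agents, the additional laws cannot be captured by finitely many monadic conditions or by modal axioms in finitely many variables. Checking them is $\PSPACE$-complete, and a witnessing game may need doubly exponentially many leaves. The short two-agent characterizations of~\cite{BBE17,CJA26a} thus depend on agents being able to move without observing each other.

Two questions remain. Our lower bounds are proved for games without chance moves, and we do not know the exact complexity when such moves are allowed. Our upper bound is measured against the full table. When the powers are given as lists, the problem is still $\PSPACE$-hard, but the lists can be much shorter than the table, and we do not know whether polynomial space then suffices.

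\end{document}
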